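# Score Estimation for Reflected Brownian Motion with Bounded Densities: A Dimension-Free $n^{-1/4}$ Rate Starts at Half the Mixing Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A recent analysis of physics-informed neural networks (PINNs) claims that the score of a reflected diffusion on $[0,1]^d$ can be estimated at rate $n^{-1/4}$ with a constant independent of $d$. We determine how much of this is possible for any estimator. The forward process is reflected Brownian motion, the data density lies between fixed constants $0<m<1<M$, and the error is measured from a time $t>0$ onward. For each $\alpha\in(0,1)$, the rate $n^{-\alpha/2}$ has a dimension-free constant if and only if $t\ge\alpha\pi^{-2}\log d-O(1)$. The rate $n^{-1/4}$ therefore starts at half the mixing time. At fixed $t$ the optimal constant grows exponentially in $d$, and we identify its base by a one-dimensional variational formula. The same formula gives the minimax risk for every sample size, up to a factor $e^{O(\sqrt d)}$. Because of the reflecting boundary, the base is strictly smaller than the one given by the eigenvalues. For estimating the noised density, linear estimators that are diagonal in the Neumann eigenbasis are exponentially suboptimal.

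## 1 Introduction

Reflected diffusion models (Lou & Ermon, 2023) keep the forward and backward processes inside the domain of the data. Their sampling guarantees require an accurate estimate of the score $s_t=\nabla\log p_t$. Since the dimension is large in applications, the dependence of the score error on $d$ matters as much as its dependence on the sample size.

The paper *Solving Reflected Diffusion Models: A PINNs-Based Method*, cited below as [SRDM], estimates the score by fitting a network to the Fokker–Planck equation. For smooth densities bounded above and below, it announces an error of order $N^{-1/4}$ in the training sample size. The bound is asserted at every time, with a constant that does not involve $d$.

This raises two questions. At which times can such a bound hold for some estimator? At the other times, how large must the constant be? We answer both for reflected Brownian motion, which is admissible in [SRDM].

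### 1.1 Main Contributions

All results concern reflected Brownian motion on the cube and densities between fixed constants $0<m<1<M$.

**A Cutoff for Dimension-Free Rates.** The rate $n^{-\alpha/2}$ becomes dimension-free at the fraction $\alpha$ of the mixing time, within a window of constant width. Inside the window, the optimal constant is asymptotically comparable to a power of the largest term of an exponential series (Theorem 4.3).

**The Exact Exponential Cost of Dimension.** At fixed $t>0$, the best constant in a squared-error bound $Cn^{-\alpha}$ is $Z_\alpha(t)^d$, up to a factor $O(d)$. Here $Z_\alpha(t)>1$ is a weighted Schatten norm of the one-dimensional heat kernel. This also gives the exact error exponent when $n$ is exponential in $d$ (Theorem 4.2).

**An Effect of Reflection.** The optimal weight is not constant, and our estimator filters in position and frequency together. For the noised density, no deterministic filter in frequency alone attains the base $Z_\alpha(t)$ (Theorem 4.4).

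**Smoothness Does Not Help.** The cutoff time and the base are unchanged by a dimension-free Sobolev bound of any fixed order. They are also unchanged if the error is measured at one time, or uniformly over later times. In particular, Theorem 4.5 of [SRDM] cannot hold with a constant independent of $d$, even with a different estimator (Corollary 4.5 and Remark 4.6).

### 1.2 Related Works

**Score Estimation in Fixed Dimension.** Zhang et al. (2024), Wibisono et al. (2024) and Dou et al. (2024) obtain optimal or nearly optimal rates in $n$ for score estimation on $\mathbb R^d$. Holk et al. (2024; 2026) prove statistical guarantees for reflected models. These works do not determine the optimal dependence of the constants on $d$.

**Growing Dimension.** McDonald (2017) gives minimax density estimation rates with growing $d$. Goldfeld et al. (2020) prove bounds $e^{O(d)}n^{-1/2}$ for Gaussian-smoothed empirical measures, and an exponential lower bound for entropy estimation. Biroli & Mézard (2024) analyze kernel estimators with exponentially many samples.

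The closest lower bounds are those of Baliga (2026). For Gaussian noise and laws with bounded curvature and posterior covariance, that paper finds the logarithm of the sample complexity of the noisy score up to a constant factor. It also uses Gaussian random fields. Our model is different, so neither result contains the other. In our model we find the constant in the exponent itself.

**Sources of the Techniques.** The eigenvalue count in Theorem 4.3 is familiar from tractability theory (Novak & Woźniakowski, 2008). Our filter is a weighted version of that of Pinsker (1980), and our lower bounds use the van Trees argument (Gill & Levit, 1995). The duality between weights and Gaussian fields of unit variance comes from semidefinite relaxation on a cube (Nesterov, 1998). Juditsky & Nemirovski (2018) use this duality in estimation, with a logarithmic loss.

Up to normalization, $\log Z_\alpha$ is a sandwiched Rényi relative entropy of coherence. In finite dimensions its additivity and optimality condition are known (Zhu et al., 2017; Rubboli & Tomamichel, 2022). The form of our exponent was suggested by the smoothing exponent of Li et al. (2023). We also borrow the joint distribution of Nussbaum & Szkoła (2009) and the averaging over imaginary powers of Sutter et al. (2017). We prove what we need from these sources.

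### 1.3 Basic Settings, Symbols and Notations

Let $\Omega=[0,1]^d$ and $\mathbb N=\{0,1,\dots\}$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2$ under Lebesgue measure, and $\bar v=\int v$. The Schatten norm $\|T\|_{S_r}$ is the $\ell^r$ norm of the singular values of $T$. A function is identified with multiplication by it. Fix $0<m<1<M$ and put
$$\mathcal P_d=\Big\{p:\ m\le p\le M,\ \int_\Omega p=1\Big\}.$$
Positive constants $c,C$ may depend on $m$, $M$ and their subscripts, but never on $n$ or $d$.

## 2 Background

### 2.1 The Forward Process

The forward process is
$$\mathrm d\mathbf X_t=\mathrm d\mathbf B_t+\mathrm d\mathbf L_t,\qquad \mathbf X_0\sim p,\tag{1}$$
with normal reflection at $\partial\Omega$. Its density $p_t=P_tp$ solves $\partial_tp_t=\frac12\Delta p_t$ with Neumann boundary conditions. Equivalently, $P_t$ convolves the even 2-periodic extension of $p$ with $\mathcal N(0,tI)$. In particular $P_t\mathcal P_d\subset\mathcal P_d$.

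Put $e_0=1$ and $e_k(x)=\sqrt2\cos(\pi kx)$ for $k\geq1$. For $k\in\mathbb N^d$, let $e_k$ be the tensor product. Throughout,
$$q=e^{-\pi^2t},\qquad P_te_k=q^{|k|^2/2}e_k,\qquad \vartheta(t)=\sum_{k\in\mathbb N}e^{-\pi^2k^2t},\qquad t_{\rm mix}=\frac{\log d}{\pi^2}.$$
The name $t_{\rm mix}$ refers to the cutoff time of a product of $d$ processes with spectral gap $\pi^2/2$ (Barrera et al., 2006). In one dimension, $P_t$ has a smooth, strictly positive kernel $H_t(x,y)$.

### 2.2 Minimax Risks

An estimator sees independent $X_1,\dots,X_n\sim p$. It may use unlimited computation and extra randomness, so collocation points and simulated trajectories are free. Define
$$R(n,d,t)=\inf_{\hat s}\sup_{p\in\mathcal P_d}\mathbb E\int_t^\infty\|\hat s_\tau-s_\tau\|^2\,\mathrm d\tau,\qquad \mathsf C_\alpha(d,t)=\sup_{n\ge1}n^\alpha R(n,d,t).$$
Thus $\mathsf C_\alpha^{1/2}$ is the best constant for the root mean square rate $n^{-\alpha/2}$. The rate in [SRDM] corresponds to $\alpha=1/2$.

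Define $R^{\rm pt}$ and $R^{\rm unif}$ in the same way, from the losses $\|\hat s_t-s_t\|^2$ and $\sup_{\tau\ge t}\|\hat s_\tau-s_\tau\|^2$. The minimax risk for the noised density is
$$D(n,d,t)=\inf_{\hat p}\sup_{p\in\mathcal P_d}\mathbb E\|\hat p-p_t\|^2.$$

## 3 Main Results

### 3.1 A One-Dimensional Variational Problem

Let $\alpha\in(0,1)$, $\beta=(1-\alpha)/2$ and $t>0$. With $P_t$ acting on $L^2[0,1]$, define
$$Z_\alpha(t)=\min_w\|P_tw^{-\beta}\|_{S_{2/\alpha}}^2=\min_w\|w^{-\beta}P_{2t}w^{-\beta}\|_{S_{1/\alpha}},\tag{2}$$
where $w$ ranges over continuous positive probability densities on $[0,1]$. For the rate $n^{-1/4}$ this reads
$$Z_{1/2}(t)^2=\min_w\int_0^1\!\!\int_0^1\frac{H_{2t}(x,y)^2}{\sqrt{w(x)w(y)}}\,\mathrm dx\,\mathrm dy.$$

For any such $w$, the operator $P_tw^{-\beta}$ is compact and injective, with dense range. So there are real orthonormal bases $(\psi_j)$, $(u_j)$ and numbers $\sigma_0\ge\sigma_1\ge\dots>0$ with $P_tw^{-\beta}\psi_j=\sigma_ju_j$. Put
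$$\rho_j=\sigma_j^{2/\alpha}\Big/\sum_i\sigma_i^{2/\alpha}.$$
Lemma A.3 shows that (2) has a unique minimizer, and that it satisfies $w=\sum_j\rho_j\psi_j^2$.

In dimension $d$, take this minimizer and set $W(x)=\prod_iw(x_i)$. For $j\in\mathbb N^d$, define $\sigma_j,\rho_j,\psi_j,u_j$ as products over the coordinates. Then
$$P_tu_j=\sigma_jW^\beta\psi_j,\qquad \sigma_j^2=Z_\alpha(t)^d\rho_j^\alpha,\qquad \sum_j\rho_j\psi_j^2=W.\tag{3}$$

### 3.2 The Weighted Score Estimator

As in [SRDM], the estimated score comes from a solution of the Fokker–Planck equation. We start this solution at time $t$, from a filtered version of the data.

**Algorithm 1: Weighted score estimation**

**Require:** samples $X_1,\dots,X_n$, a time $t>0$ and an exponent $\alpha\in(0,1)$.

1. Set $r_j(x)=W(x)/(n\rho_j)$ and $b_j=(1-r_j^\alpha)_+\,P_tu_j$. Only finitely many $b_j$ are nonzero.
2. Form $\tilde p=1+\sum_j\big(\frac1n\sum_{i=1}^nb_j(X_i)-\bar b_j\big)u_j$.
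3. Let $\hat p$ be the $L^2$ projection of $\tilde p$ onto the closed convex set $\mathcal P_d$.

**Return:** $\hat s_\tau=\nabla\log P_{\tau-t}\hat p$ for $\tau>t$.

## 4 Theoretical Guarantees

**Assumption 4.1.** The forward process is (1), and the data density belongs to $\mathcal P_d$.

This assumption is in force throughout. In the notation of [SRDM] it means $\mathbf f=0$ and $g=1$, which satisfy that paper's conditions on the coefficients. All proofs are in the Appendix.

### 4.1 The Minimax Risk at a Fixed Time

**Theorem 4.2** (Exact exponential cost). *Let $t>0$ and $U(n,d,t)=\inf_{0<\alpha<1}n^{-\alpha}Z_\alpha(t)^d$.*

*(i) For all $n,d\ge1$,*
$$c_t\,e^{-C_t\sqrt d}\,U(n,d,t)\le R(n,d,t)\le2(M/m)^2\,U(n,d,t).$$

*(ii) For all $\alpha\in(0,1)$ and $d\ge1$,*
$$c_{\alpha,t}\,d^{-1}Z_\alpha(t)^d\le\mathsf C_\alpha(d,t)\le2(M/m)^2Z_\alpha(t)^d.$$
*Algorithm 1 achieves the upper bound.*

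*(iii) For all $\alpha\in(0,1)$, we have $1<Z_\alpha(t)<\vartheta(t/\alpha)^\alpha$.*

In particular, for every $r\ge0$,
$$\lim_{d\to\infty}\frac1d\log R(\lceil e^{rd}\rceil,d,t)=\inf_{0<\alpha<1}\big(\log Z_\alpha(t)-\alpha r\big).$$
The number $\vartheta(t/\alpha)^\alpha$ is the value of (2) at $w=1$, and it depends only on the eigenvalues. This weight is not optimal because all the Neumann eigenfunctions peak together at the boundary.

### 4.2 The Onset of Dimension-Free Rates

**Theorem 4.3** (Cutoff). *Let $\alpha\in(0,1)$.*

*(i) If $d\ge2$ and $t\ge\alpha t_{\rm mix}$, then $\mathsf C_\alpha(d,t)\le2\cdot4^\alpha(M/m)^2$.*

*(ii) Fix $\mu>0$. Let $t_d=\alpha t_{\rm mix}-\alpha\pi^{-2}\log\mu$ and $\Pi(\mu)=\max_{\ell\ge1}\mu^\ell/\ell!$. Then*
$$c\,\Pi(\mu)^\alpha\le\liminf_{d\to\infty}\mathsf C_\alpha(d,t_d)\le\limsup_{d\to\infty}\mathsf C_\alpha(d,t_d)\le\frac C{1-\alpha}\,\Pi(\mu)^\alpha.$$

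*(iii) For any positive sequence $(t_d)$,*
$$\sup_d\mathsf C_\alpha(d,t_d)<\infty\quad\Longleftrightarrow\quad\inf_d\,(t_d-\alpha t_{\rm mix})>-\infty.$$

For $d\ge2$ and $t\ge t_{\rm mix}/2$, the root mean square error is therefore at most $2(M/m)n^{-1/4}$. Before that time, the limiting constant in (ii) grows doubly exponentially in the distance to $t_{\rm mix}/2$.

### 4.3 Spectral Estimators Are Exponentially Suboptimal

Call an estimator of $p_t$ *spectral* if it has the form
$$1+\sum_{k\ne0}\lambda_k\Big(\frac1n\sum_{i=1}^ne_k(X_i)\Big)e_k,$$
with deterministic square-summable $\lambda_k$ that may depend on $n$, $d$ and $t$. Examples are spectral truncation, reflected Gaussian kernel estimators of any bandwidth, and the exact Fokker–Planck solution started from the empirical measure. Let $D^{\rm sp}$ be the minimax risk among spectral estimators.

**Theorem 4.4.** *For every $\alpha\in(0,1)$ and $t>0$ there is $Y>Z_\alpha(t)$ such that, for all large $d$,*
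$$\sup_nn^\alpha D^{\rm sp}(n,d,t)\ge c_{\alpha,t}\,d^{-1/2}\,Y^d,\qquad\text{whereas}\qquad\sup_nn^\alpha D(n,d,t)\le2M^2Z_\alpha(t)^d.$$

### 4.4 Smooth Densities and Other Losses

For an integer $\nu\ge0$ and $L>0$, let $\mathcal P_d^{\nu,L}$ consist of those $p\in\mathcal P_d$ for which $(\tau,x)\mapsto p_\tau(x)-1$ has norm at most $L$ in $H^\nu((0,\infty)\times\Omega)$.

**Corollary 4.5.** *Fix $\alpha\in(0,1)$, $\nu$, $L$ and $t>0$.*

*(i) Theorem 4.3(iii) and the limit $\mathsf C_\alpha(d,t)^{1/d}\to Z_\alpha(t)$ hold for each of the risks $R$, $R^{\rm pt}$ and $R^{\rm unif}$, over either $\mathcal P_d$ or $\mathcal P_d^{\nu,L}$.*

*(ii) There is $c_*=c_{\nu,L,t}>0$ such that, whenever $d\ge n$, every estimator satisfies*
$$\sup_{p\in\mathcal P_d^{\nu,L}}\mathbb P\big(\|\hat s-s\|_{L^2([0,t]\times\Omega)}\ge c_*\big)\ge c_*.$$

*Remark 4.6.* Part (ii) uses the loss in Theorem 4.5 of [SRDM]. If the constant there were independent of $d$, its error bound and failure probability could both be made smaller than $c_*$ with sample sizes independent of $d$. This contradicts (ii).

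There is also a separate difficulty with the training loss (9) of [SRDM], which does not normalize the network. Suppose that $\mathbf f=0$ and that the network class contains its own upper bound, the constant $M$. This constant has zero interior and boundary residuals and minimizes the data term. So it is a global minimizer for every sample, and its score is zero.

## 5 Conclusions

For reflected Brownian motion and densities bounded above and below, the dimension-free rate improves linearly with time: the exponent $\alpha/2$ becomes available at $\alpha t_{\rm mix}$. At a fixed time, each of these rates has a constant that is exponential in $d$, with base given by (2).

The upper bounds are statistical statements about the noised laws, and we do not claim that Algorithm 1 is efficient. We have not determined the polynomial factor in Theorem 4.2(ii), or the corresponding results for nonzero drifts.

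# A Appendix

## A.1 Auxiliary Lemmas

**Lemma A.1** (Scores and densities). *For $0<\delta<t$, with $n$ and $d$ suppressed,*
$$\frac{D(t)}{4M^2}\le R(t)\le\frac{D(t)}{m^2},\qquad\frac{\pi^2D(t)}{4M^2}\le R^{\rm pt}(t)\le R^{\rm unif}(t)\le\frac{4M^2}{m^4\delta}D(t-\delta).$$
*The same holds when all suprema are taken over a subclass of $\mathcal P_d$.*

*Proof.* Let $p,p'\in\mathcal P_d$ have scores $s,s'$. Integration by parts gives de Bruijn's identity
$$\frac{\mathrm d}{\mathrm d\tau}\mathrm{KL}(p_\tau,p'_\tau)=-\frac12\int p_\tau|s_\tau-s'_\tau|^2.$$
The second derivative of $x\log x$ lies in $[1/M,1/m]$ on $[m,M]$. Hence $2\,\mathrm{KL}(p_\tau,p'_\tau)$ lies between $\|p_\tau-p'_\tau\|^2/M$ and $\|p_\tau-p'_\tau\|^2/m$, and it tends to zero as $\tau\to\infty$. Therefore
$$M^{-2}\|p_t-p'_t\|^2\le\int_t^\infty\|s_\tau-s'_\tau\|^2\,\mathrm d\tau\le m^{-2}\|p_t-p'_t\|^2.\tag{4}$$

Next let $\phi=\log(p_\tau/p'_\tau)$. The Poincaré inequality on the cube gives
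$$M^{-1}\|p_\tau-p'_\tau\|^2\le\langle p_\tau-p'_\tau,\phi-\bar\phi\rangle\le\pi^{-1}\|p_\tau-p'_\tau\|\,\|\nabla\phi\|.$$
Since the semigroup contracts $L^2$,
$$\|p_t-p'_t\|\le(M/\pi)\|s_\tau-s'_\tau\|\qquad(0<\tau\le t).\tag{5}$$

The cosine expansion gives $\|\nabla P_\delta h\|\le\delta^{-1/2}\|h\|$. The Gaussian representation gives $|\nabla P_\delta p'|\le M\delta^{-1/2}$. Applying the identity $\frac{\nabla a}a-\frac{\nabla b}b=\frac{\nabla(a-b)}a+\frac{(b-a)\nabla b}{ab}$, we obtain
$$\|\nabla\log P_\delta p-\nabla\log P_\delta p'\|\le2Mm^{-2}\delta^{-1/2}\|p-p'\|.\tag{6}$$

For the upper bounds, project a density estimator onto $\mathcal P_d$, which does not increase its error. Then run the heat flow and use (4), or use (6) at all elapsed times of at least $\delta$.

For the lower bounds, the loss is the square of a norm $|\cdot|_*$ on a separable Hilbert space. Fix a sequence in $\mathcal P_d$ whose scores are dense among all scores in this norm. Given $\hat s$, let $p'$ be the first member whose score is within $\varepsilon$ of the least possible distance to $\hat s$. Then
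$$|s'-s|_*\le2|\hat s-s|_*+\varepsilon.\tag{7}$$
Estimate $p_t$ by $p'_t$, use (4) or (5), and let $\varepsilon\to0$. ∎

The next lemma builds hard instances from Gaussian fields. Taking the sine of the field enforces the bounds on the density at no cost in $d$.

**Lemma A.2** (Lower bound). *There is $c_0=c_0(m,M)>0$ with the following property. Let $(u_j)$ be any orthonormal family in $L^2(\Omega)$. Let $(v_j)$ satisfy $\sum_jv_j^2\le1$ pointwise and $\|v_j\|^2\le1/n$ for every $j$. Then*
$$D(n,d,t)\ge c_0\sum_j\langle P_t(v_j-\bar v_j),u_j\rangle^2.\tag{8}$$
*Moreover,*
$$D(n,d,t)\ge\frac{c_0q}{2n},\qquad D(n,d,t)\ge\frac{c_0q}6\sum_j\langle P_tv_j,u_j\rangle^2.\tag{9}$$

*Proof.* It suffices to treat a finite family. Put $v_*=(1-\sum_jv_j^2)^{1/2}$ and $G=\gamma_*v_*+\sum_j\gamma_jv_j$, with independent standard normal coefficients. Each $G(x)$ is standard normal. With $\epsilon=\frac14\min(1-m,M-1)$, define
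$$p_\gamma=1+\epsilon\Big(\sin G-\int\sin G\Big).\tag{10}$$
Then $p_\gamma\in\mathcal P_d$ and $p_\gamma\ge1/2$. The derivative in $\gamma_j$ is $\partial_jp_\gamma=\epsilon(v_j\cos G-\int v_j\cos G)$. Thus
$$\|\partial_jp_\gamma\|^2\le\epsilon^2/n,\qquad\mathbb E\,\partial_jp_\gamma=\epsilon e^{-1/2}(v_j-\bar v_j).$$

Draw the data from $p_\gamma$. The logarithmic derivative in $\gamma_j$ of the joint density of $\gamma$ and the data is
$$S_j=-\gamma_j+\sum_{i=1}^n\frac{\partial_jp_\gamma(X_i)}{p_\gamma(X_i)}.$$
Given $\gamma$, the terms of the sum are independent and centered. So $\mathbb ES_j^2\le1+2\epsilon^2\le9/8$.

We may assume that the estimator $\hat p$ takes values in $\mathcal P_d$. Integration by parts in $\gamma_j$ gives
$$\mathbb E\big[\langle\hat p-P_tp_\gamma,u_j\rangle S_j\big]=\mathbb E\langle P_t\partial_jp_\gamma,u_j\rangle=\epsilon e^{-1/2}\langle P_t(v_j-\bar v_j),u_j\rangle.$$
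The Cauchy–Schwarz and Bessel inequalities now give (8), with $c_0=\epsilon^2/4$.

For the first bound in (9), take the single pair $u=e_1(x_1)$ and $v=u/\sqrt{2n}$. For the second, note that $\sum_j\bar v_j^2\langle1,u_j\rangle^2\le1/n$. Hence
$$\sum_j\langle P_tv_j,u_j\rangle^2\le\frac{2D}{c_0}+\frac2n\le\frac{6D}{c_0q}.\qquad∎$$

**Lemma A.3** (The optimal weight). *Work in dimension one, with $t>0$ and $\alpha\in(0,1)$.*

*(a) The minimum in (2) is attained at a unique $w$, and $w=\sum_j\rho_j\psi_j^2$.*

*(b) This $w$ is not constant, $1<Z_\alpha(t)<\vartheta(t/\alpha)^\alpha$, and $Z_\alpha$ is continuous in $t$.*

*(c) Draw $(j,x)$ from the law $\rho_j\psi_j(x)^2\,\mathrm dx$, and put $\xi=\log(w(x)/\rho_j)$. Its mean $\eta_\alpha$ is positive and continuous in $\alpha$. Also $\mathbb E\xi^2\le V^2$, where $V$ depends only on $t$.*

*Proof.* **A fixed point.** Choose $0<a\le b$ with $a\le H_t\le b$, and write $H_x=H_t(x,\cdot)$. For a continuous positive density $w$, let $Q_w=P_tw^{\alpha-1}P_t$. This operator has eigenpairs $(\sigma_j^2,u_j)$. Set
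$$h_w(x)=\big\langle H_x,(Q_w/\sigma_0^2)^{1/\alpha-1}H_x\big\rangle=\sum_j(\sigma_j/\sigma_0)^{2/\alpha-2}\,(P_tu_j)(x)^2.$$

The kernel of $Q_w$ is positive, so we may take $u_0\ge0$. The kernel also satisfies $Q_w(x,y)\ge(a/b)Q_w(x',y)$ for all $x,x',y$. Therefore $\min u_0\ge(a/b)\max u_0\ge a/b$, and the term $j=0$ gives $h_w\ge(a/b)^2$. The operator in the definition of $h_w$ has norm one. So $h_w\le b^2$, and $h_w$ is Lipschitz with constant $2b\|\partial_xH_t\|_\infty$.

Consequently the map
$$\Gamma_\alpha(w)=h_w^{1/(2-\alpha)}\Big/\int h_w^{1/(2-\alpha)}$$
takes values in
$$\mathcal W=\Big\{w:\ \int w=1,\ B^{-1}\le w\le B,\ \mathrm{Lip}(w)\le B\Big\}.$$
Here $B\geq1$ is independent of $\alpha$ and locally bounded in $t$. The set $\mathcal W$ is convex and compact in $C[0,1]$. By norm continuity of the functional calculus, $\Gamma_\alpha(w)$ is jointly continuous on $(0,1)\times\mathcal W$. Schauder's theorem gives a fixed point $w$.

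Since $P_tu_j=\sigma_jw^\beta\psi_j$, at a fixed point we have
$$\sum_j\rho_j\psi_j^2\ \propto\ w^{\alpha-1}h_w\ \propto\ w.$$
Both ends integrate to one, so they are equal.

**Minimality and uniqueness.** Let $w$ be a fixed point and $Z=\|Q_w\|_{S_{1/\alpha}}$, so that $\sigma_j^2=Z\rho_j^\alpha$. For any competitor $w'$, Hölder's inequality for Schatten norms gives
$$\|Q_{w'}\|_{S_{1/\alpha}}\ge\sum_j\rho_j^{1-\alpha}\langle u_j,Q_{w'}u_j\rangle=Z\int\Big(\frac{w'}w\Big)^{\alpha-1}\sum_j\rho_j\psi_j^2=Z\int\Big(\frac{w'}w\Big)^{\alpha-1}w.$$
By Jensen's inequality the last integral is at least one, with equality only for $w'=w$. This proves (a). It also shows that the fixed point is unique.

**Part (b).** For $w=1$ we have $\psi_j=e_j$, and $\sum_j\rho_je_j(0)^2=2-\rho_0>1$. So $w=1$ is not the minimizer. Its value in (2) is $\vartheta(t/\alpha)^\alpha$, which gives the strict upper bound. For the minimizer,
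$$Z>\sigma_0^2\ge\|w^{-\beta}P_t1\|^2=\int w^{\alpha-1}\ge1.$$
On a compact interval of times, all minimizers are at least $B^{-1}$. The second expression in (2) then gives $|Z_\alpha(t)-Z_\alpha(t')|\le B\|P_{2t}-P_{2t'}\|_{S_1}=B|\vartheta(t)-\vartheta(t')|$.

**Part (c).** The marginals of $(j,x)$ are $(\rho_j)$ and $w$. Hence
$$\eta_\alpha=\int w\log w+\sum_j\rho_j\log(1/\rho_j)>0.$$
We have $\sigma_j^2\le Bq^{j^2}$ and $\sigma_0\ge1$. So $\rho_j\le(\sigma_j/\sigma_0)^2\le Bq^{j^2}$, uniformly in $\alpha$. Together with $|\log w|\le\log B$, this bounds $\mathbb E\xi^2$.

Compactness of $\mathcal W$, joint continuity of $\Gamma$ and uniqueness of the fixed point show that $w$ is continuous in $\alpha$. The same then holds for each $\sigma_j$. Dominated convergence gives the continuity of each $\rho_j$ and of $\eta_\alpha$. ∎

**Lemma A.4.** *Let $\Xi_d$ be a sum of $d$ independent copies of a variable with positive mean and finite variance. For all large $d$ there is an integer $n\ge1$ with $\mathbb P(|\Xi_d-\log n|\le1)\ge c'/\sqrt d$. The constant $c'>0$ depends only on the variance.*

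*Proof.* By Chebyshev's inequality, an interval of length $O(\sqrt d)$ around $\mathbb E\Xi_d$ has probability at least $3/4$. For large $d$ it lies in $[0,\infty)$. So some interval $[y,y+1]$ with $y\ge0$ has probability at least $c'/\sqrt d$. This interval contains the logarithm of an integer, because $e^{y+1}-e^y>1$. ∎

## A.2 Proof of Theorem 4.2

Part (iii) is contained in Lemma A.3(b). Put $\Lambda^2=n^{-\alpha}Z_\alpha(t)^d$, and recall that $r_j=W/(n\rho_j)$. By (3),
$$P_tu_j=\Lambda\,r_j^{-\alpha/2}\,W^{1/2}\psi_j=\Lambda\sqrt{n\rho_j}\;r_j^{\beta}\,\psi_j.\tag{11}$$

**Variance of Algorithm 1.** The function $b_j$ vanishes where $r_j\ge1$. So (11) gives $|b_j|\le\Lambda\sqrt{n\rho_j}\,|\psi_j|$, and
$$\mathbb E\|\tilde p-\mathbb E\tilde p\|^2\le\frac Mn\sum_j\|b_j\|^2\le M\Lambda^2.$$

**Bias of Algorithm 1.** Let $h=p-1$, so that $|h|\le M$. The $j$-th coefficient of $p_t-\mathbb E\tilde p$ is $\langle P_tu_j-b_j,h\rangle$. By (11),
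$$P_tu_j-b_j=\min(1,r_j^\alpha)\,P_tu_j=\Lambda\,e^{-\alpha|\log r_j|/2}\,W^{1/2}\psi_j.$$
Let $\zeta$ be a Cauchy variable of scale $\alpha/2$, so that $e^{-\alpha|\log r|/2}=\mathbb E\,r^{\mathrm i\zeta}$. Then
$$\langle P_tu_j-b_j,h\rangle=\Lambda\,\mathbb E\Big[(n\rho_j)^{-\mathrm i\zeta}\int W^{1/2+\mathrm i\zeta}h\,\psi_j\Big].$$
Jensen's inequality and Parseval's identity give
$$\|p_t-\mathbb E\tilde p\|^2\le\Lambda^2\int Wh^2\le M^2\Lambda^2.$$
Projection does not increase the error. Hence
$$D(n,d,t)\le\sup_p\mathbb E\|\hat p-p_t\|^2\le2M^2n^{-\alpha}Z_\alpha(t)^d.\tag{12}$$
Together with (4), this proves the upper bounds in (i) and (ii).

**Lower bounds.** Take
$$v_j=\psi_j\min\big(\sqrt{\rho_j/W},\,n^{-1/2}\big)=n^{-1/2}\min(r_j^{-1/2},1)\,\psi_j.$$
By (3) we have $\sum_jv_j^2\le1$. Clearly $\|v_j\|^2\le1/n$. Define
$$\kappa_\alpha(y)=\min\big(e^{-\alpha y/2},\,e^{(1-\alpha)y/2}\big).$$
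By (11),
$$\langle P_tv_j,u_j\rangle=\Lambda\sqrt{\rho_j}\int\kappa_\alpha(\log r_j)\,\psi_j^2.$$
Under the product law $\rho_j\psi_j(x)^2\mathrm dx$, we have $\log r_j(x)=\Xi_d-\log n$, where $\Xi_d$ is a sum of $d$ independent copies of $\xi$. Applying (9), and then Jensen's inequality in $j$, gives
$$D(n,d,t)\ge\frac{c_0q}6\,n^{-\alpha}Z_\alpha(t)^d\,\big(\mathbb E\,\kappa_\alpha(\Xi_d-\log n)\big)^2.\tag{13}$$

For (ii), choose $n$ by Lemma A.4. Since $\kappa_\alpha\ge e^{-1/2}$ on $[-1,1]$, the last factor of (13) is at least $c_{\alpha,t}/d$. The first bound in (9) covers the finitely many remaining $d$. Lemma A.1 transfers the result to $R$.

For (i), put $y_\alpha=d\eta_\alpha-\log n$. The function $\log\kappa_\alpha$ is $\frac12$-Lipschitz, and $\mathbb E|\Xi_d-d\eta_\alpha|\le V\sqrt d$. Jensen's inequality and (13) give
$$D(n,d,t)\ge\frac{c_0q}6\,e^{-V\sqrt d}\,U(n,d,t)\,\sup_{0<\alpha<1}\kappa_\alpha(y_\alpha)^2.$$
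The supremum equals one. Indeed, $y_\alpha$ is bounded and continuous in $\alpha$, so one of the following holds.

- It vanishes at some $\alpha$. There $\kappa_\alpha(y_\alpha)=1$.
- It is always positive. Then $\kappa_\alpha(y_\alpha)=e^{-\alpha y_\alpha/2}\to1$ as $\alpha\to0$.
- It is always negative. Then $\kappa_\alpha(y_\alpha)=e^{(1-\alpha)y_\alpha/2}\to1$ as $\alpha\to1$.

Lemma A.1 completes the proof. ∎

## A.3 Proof of Theorem 4.3

**Part (i).** Here $q^{1/\alpha}\le1/d$. So $\vartheta(t/\alpha)^d\le(1-1/d)^{-d}\le4$, and Theorem 4.2(ii) and (iii) apply.

**Part (ii), lower bound.** By Lemma A.1 it suffices to treat $D$. At time $t_d$ we have $q=(\mu/d)^\alpha$. Fix $\ell\ge1$ and let $n=\binom d\ell$. For each set $S$ of $\ell$ coordinates, put $e_S=\prod_{i\in S}e_1(x_i)$.

Under Lebesgue measure, $n^{-1}\sum_Se_S^2$ has mean one. Disjoint sets give independent terms, and at most a fraction $\ell^2/d$ of the pairs of sets intersect. Since $e_S^2\le2^\ell$, the variance is at most $4^\ell\ell^2/d$. Thus the set $E=\{n^{-1}\sum_Se_S^2\le2\}$ has measure tending to one, and $\int_Ee_S^2\ge1-2^\ell|E^c|\to1$.

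Apply (8) with $u_S=e_S$ and $v_S=e_S\mathbf 1_E/\sqrt{2n}$. This gives
$$D(n,d,t)\ge\tfrac12c_0\,q^\ell\,(1-2^\ell|E^c|)_+^2.\tag{14}$$
At time $t_d$ we have $n^\alpha q^\ell\to(\mu^\ell/\ell!)^\alpha$. Maximizing over $\ell$ gives the lower bound.

**Part (ii), upper bound.** List the numbers $q^{|k|^2}$ with $k\ne0$ as $a_1\ge a_2\ge\cdots$, and put $A=\sup_ii^\alpha a_i$. Use the spectral estimator with $\lambda_k=q^{|k|^2/2}$ on the first $n$ of these frequencies and $\lambda_k=0$ on the others. Since $\|p-1\|^2\le M$, its risk is at most
$$\frac Mn\sum_{i\le n}a_i+Ma_{n+1}\le\frac{2M}{1-\alpha}\,A\,n^{-\alpha}.$$
Let $N_d(\ell)=\#\{k\ne0:|k|^2\le\ell\}$. Then
$$A^{1/\alpha}\le\sup_{\ell\ge1}N_d(\ell)(\mu/d)^\ell.$$
For fixed $\ell$ we have $N_d(\ell)=\binom d\ell+O_\ell(d^{\ell-1})$, so the $\ell$-th term tends to $\mu^\ell/\ell!$. For $d\ge4\mu$ and every $\ell$,
$$N_d(\ell)(\mu/d)^\ell\le2^{-\ell}\sum_{k\in\mathbb N^d}(2\mu/d)^{|k|^2}\le2^{-\ell}(1-2\mu/d)^{-d}\le2^{-\ell}e^{4\mu}.$$
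The terms with large $\ell$ are therefore uniformly small, and $\limsup_dA\le\Pi(\mu)^\alpha$.

**Part (iii).** The constant $\mathsf C_\alpha(d,t)$ is finite by Theorem 4.2, and it is nonincreasing in $t$. If $t_d-\alpha t_{\rm mix}$ is bounded below, the upper bound in (ii) applies with some fixed $\mu$. Otherwise this difference tends to $-\infty$ along a subsequence. On that subsequence the lower bound in (ii) applies with every $\mu$, and $\Pi(\mu)\to\infty$ as $\mu\to\infty$. ∎

## A.4 Proof of Theorem 4.4

The bound on $D$ is (12). For $D^{\rm sp}$ we construct a one-dimensional covariance kernel and take its tensor power as a prior.

**Step 1: a strict inequality in dimension one.** Let $w$ be the optimal weight and $Z=Z_\alpha(t)$. Let $\rho$ be the operator with eigenpairs $(\rho_j,\psi_j)$, so that $w^{-\beta}P_{2t}w^{-\beta}=Z\rho^\alpha$. On the strip $0\le\operatorname{Re}z\le\frac12$, define
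$$F_k(z)=\rho^zw^{-z}e_k.$$
This $L^2$-valued function is bounded, continuous and nowhere zero. It is analytic inside the strip, and $\|F_k(\mathrm iy)\|=1$ for real $y$. Moreover,
$$Z=\operatorname{tr}(\rho^{1-\alpha}Z\rho^\alpha)=\|\rho^\beta w^{-\beta}P_t\|_{S_2}^2=\sum_kq^{k^2}\|F_k(\beta)\|^2.\tag{15}$$

Let $\omega$ be the harmonic measure of the strip seen from $\beta$. Let $\omega_1$ be the law of $\operatorname{Im}z$ under $\omega$, conditioned on the right boundary line. Put
$$K_k=\int\|F_k(\tfrac12+\mathrm iy)\|^2\,\omega_1(\mathrm dy)>0,\qquad\Phi_k(z)=K_k^{-z}F_k(z).$$
Then $\int\|\Phi_k\|^2\,\mathrm d\omega=1$, and the Poisson formula gives $\Phi_k(\beta)=\int\Phi_k\,\mathrm d\omega$. By Jensen's inequality,
$$\|F_k(\beta)\|^2\le K_k^{1-\alpha}.\tag{16}$$
Equality forces $\Phi_k$ to be constant on the boundary, since it is continuous and $\omega$ has full support. In that case $\Phi_k(\beta)=\Phi_k(0)=e_k$, that is, $\rho^\beta w^{-\beta}e_k=K_k^\beta e_k$.

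Suppose that equality held for every $k$. Then $\rho^\beta w^{-\beta}$ would be self-adjoint. So $w^{-\beta}$ would commute with $\rho^\beta$, and hence with $Z\rho^\alpha=w^{-\beta}P_{2t}w^{-\beta}$. This operator has a strictly positive kernel, so $w$ would be constant. That contradicts Lemma A.3(b). From (15) and (16) we conclude that
$$Y:=\sum_kq^{k^2}K_k^{1-\alpha}>Z.$$

**Step 2: the prior.** The kernel $\rho(x,x')=\sum_j\rho_j\psi_j(x)\psi_j(x')$ has diagonal $w$, and it is continuous by Dini's theorem and Cauchy–Schwarz. Define
$$K(x,x')=\frac{\rho(x,x')}{\sqrt{w(x)w(x')}}\int\cos\Big(y\log\frac{w(x)}{w(x')}\Big)\,\omega_1(\mathrm dy).$$
This kernel is continuous and positive semidefinite. It satisfies $K(x,x)=1$ and $\langle e_k,Ke_k\rangle=K_k$. In particular $\sum_kK_k=1$, so $0<K_k<1$ and $Y<\infty$.

Let $G$ be a measurable centered Gaussian field on $\Omega$ with covariance $\mathbf K=K^{\otimes d}$. Define a random $p\in\mathcal P_d$ from $G$ as in (10). Then
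$$\mathbb E[\sin G(x)\sin G(x')]=e^{-1}\sinh\mathbf K(x,x').$$
The kernel $\sinh\mathbf K-\mathbf K$ is positive semidefinite by the Schur product theorem. Writing $K_k=\prod_iK_{k_i}$ for $k\in\mathbb N^d$, we obtain
$$\mathbb E\langle p,e_k\rangle^2\ge\epsilon^2K_k/e\qquad(k\ne0).$$

**Step 3: the risk.** For $k\ne0$, the variance of $e_k(X_1)$ equals $\min_{a\in\mathbb R}\int(e_k-a)^2p$, which is at least $m$. The prior average of the risk of a spectral estimator is therefore at least
$$\sum_{k\ne0}\Big[(\lambda_k-q^{|k|^2/2})^2\frac{\epsilon^2K_k}e+\lambda_k^2\frac mn\Big]\ge c\sum_{k\ne0}q^{|k|^2}\min(K_k,1/n).$$

Draw $k$ from the product law $Y^{-d}q^{|k|^2}K_k^{1-\alpha}$, and put $\Xi'_d=-\log K_k$. This is a sum of $d$ independent, identically distributed positive variables. Their variance is finite because $x^{1-\alpha}\log^2x$ is bounded on $(0,1]$. By the definition of $\kappa_\alpha$,
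$$n^\alpha\sum_{k\in\mathbb N^d}q^{|k|^2}\min(K_k,1/n)=Y^d\,\mathbb E\big[\kappa_\alpha(\Xi'_d-\log n)^2\big].$$
Lemma A.4 gives an $n$ for which the right side is at least $c_{\alpha,t}Y^d/\sqrt d$. The term $k=0$ contributes at most one, which is negligible because $Y>1$. ∎

## A.5 Proof of Corollary 4.5

We smooth the hard instances in advance, as in Remark 3 of Goldfeld et al. (2020). Fix $\delta>0$ and $\varepsilon\in(0,1]$. For $p\in\mathcal P_d$, put
$$p^\sharp=1+\varepsilon(P_\delta p-1)\in\mathcal P_d.$$
For integers $i,l\ge0$, the cosine expansion gives
$$\sum_{|a|_1=i}\int_0^\infty\|\partial_x^a\partial_\tau^l(p^\sharp_\tau-1)\|^2\,\mathrm d\tau\le\varepsilon^2M\sup_{y\ge\pi^2}y^{i+2l-1}e^{-\delta y}.$$
So there is $\varepsilon=\varepsilon(\nu,L,M,\delta)$ such that $p^\sharp\in\mathcal P_d^{\nu,L}$ for all $d$ and $p$.

A sample from $p$ can be converted into a sample from $p^\sharp$. With probability $\varepsilon$, run (1) from it for time $\delta$. Otherwise, replace it by a uniform point. Also $p^\sharp_t-1=\varepsilon(p_{t+\delta}-1)$. The density risk $D^{\nu,L}$ over the smooth class therefore satisfies
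$$\varepsilon^2D(n,d,t+\delta)\le D^{\nu,L}(n,d,t)\le D(n,d,t).\tag{17}$$

**Part (i).** Let $0<\delta<t$. By (17) and Lemma A.1, each of the six risks lies between
$$c_{\nu,L,\delta}\,R(n,d,t+\delta)\qquad\text{and}\qquad C_\delta\,R(n,d,t-\delta).$$
The lower bound does not require $\delta<t$. Taking $\delta=1$ transfers Theorem 4.3(iii). In the direction that asserts boundedness, finitely many $d$ may have $t_d\le1$, and for these we take $\delta=t_d/2$.

At fixed $t$, Theorem 4.2(ii) places every limit point of $\mathsf C_\alpha(d,t)^{1/d}$ between $Z_\alpha(t+\delta)$ and $Z_\alpha(t-\delta)$. Let $\delta\to0$ and use the continuity in Lemma A.3(b).

**Part (ii).** For $\ell=1$, the set $E$ in (14) is all of $\Omega$. Since $D$ is nonincreasing in $n$, we get $D(n,d,t)\ge c_0q/2$ whenever $d\ge n$. Then (17) with $\delta=1$ gives $D^{\nu,L}(n,d,t)\ge c_1$, for some $c_1=c_{\nu,L,t}>0$.

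Given $\hat s$, construct $p'$ as in (7), using the norm of $L^2([0,t]\times\Omega)$. Some $p\in\mathcal P_d^{\nu,L}$ has $\mathbb E\|p'_t-p_t\|^2\ge c_1/2$. This loss is at most $M^2$, so it is at least $c_1/4$ with probability at least $c_1/(4M^2)$. On that event, (5) gives
$$\|s'-s\|_{L^2([0,t]\times\Omega)}\ge\frac{\pi\sqrt{c_1t}}{2M}.$$
Choose the tolerance in (7) to be half of the right side. The claim follows. ∎
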